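\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\AS}{\mathfrak{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{High-dimensional approximation spaces\\ of artificial neural networks\\ and the dimension of wave fronts}
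\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beneventano, Cheridito, Jentzen, and von Wurstemberger introduced spaces of function sequences which artificial neural networks (ANNs) approximate in a weighted supremum norm without the curse of dimensionality, and proved that scalar transport equations preserve these spaces. We determine exactly which constant coefficient symmetric systems $\partial_t u=\sum_{i=1}^d A_i\partial_i u$ of polynomial size do so, for ReLU networks and solutions with polynomially bounded Lipschitz constants. The spaces are preserved if and only if the dimension $r$ of the wave front, that is, the largest rank of the Hessian of an eigenvalue of the symbol, stays bounded as $d\to\infty$. Sufficiency rests on a structure theorem: the flow is a signed sum of flows in at most $(r+1)(r+2)/2$ space variables, with polynomially many terms for fixed $r$, even if the system has no invariant subspace. Necessity rests on an unconditional worst-case lower bound of $\varepsilon^{-r/13}$ parameters at small uniform accuracies $\varepsilon$, for ANNs of any depth and with any real weights. For the acoustic wave system we have $r=d-1$, and the bound applies already at accuracies which are polynomially small in $d$. For variable coefficients with values in a fixed space of symmetric matrices containing the identity, we show that the scalar closure theorem extends if and only if these matrices commute.
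\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are known to approximate the solutions of several high-dimensional partial differential equations (PDEs) with a number of parameters which is polynomial in the dimension and in the inverse accuracy. Such results are available for linear and semilinear parabolic equations (cf., e.g., \cite{GHJW,JSW,HJKN,GGJKS}), and there are related results for parametric transport equations and conservation laws (cf., e.g., \cite{LP,Dahmen,DM}). Their proofs typically start from a representation of the solution by characteristics, by a stochastic process, or by an efficient scheme. They give sufficient conditions, and they do not tell us what happens for an equation for which no such representation is in sight.

Beneventano et al.\ \cite{BCJW} gave this question a precise form. They collected the sequences of functions that are free from the curse of dimensionality into \emph{approximation spaces}, and proved that these spaces are closed under the flows of scalar first order transport PDEs. One can now ask which flows have this closure property. In this paper we answer the question for symmetric first order systems with constant coefficients and without lower order terms. This class contains the equations of acoustics, electromagnetism, and linear elasticity. We first recall the two definitions from \cite{BCJW} which we need. Norms of vectors are Euclidean, and norms of matrices are operator norms unless we say otherwise.

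\begin{definition}[ReLU ANNs]\label{def:ann}
An ANN is a tuple $\Phi=((W_k,B_k))_{k=1}^L$ with $W_k\in\R^{l_k\times l_{k-1}}$ and $B_k\in\R^{l_k}$, where $L,l_0,\dots,l_L\in\N$. It has $\cP(\Phi)=\sum_{k=1}^L l_k(l_{k-1}+1)$ parameters. Its realization $\cR(\Phi)\colon\R^{l_0}\to\R^{l_L}$ is the composition of the maps $x\mapsto W_kx+B_k$, with the componentwise map $s\mapsto\max\{s,0\}$ inserted between consecutive ones.
\end{definition}

\begin{definition}[Approximation spaces]\label{def:as}
Let $\kappa,\delta\in[0,\infty)$. A sequence $h_d\in C(\R^d,\R^{n_d})$, $d\in\N$, belongs to $\AS_{\kappa,\delta}$ if there is $K\in[1,\infty)$ such that for all $d\in\N$, $\varepsilon\in(0,1]$ there is an ANN $\Phi$ with $\cP(\Phi)\le K(d/\varepsilon)^K$ which satisfies for all $x\in\R^d$ that
\[
\|h_d(x)-\cR(\Phi)(x)\|\le\varepsilon(1+\|x\|^\kappa)
\qquad\text{and}\qquad
\delta\|\cR(\Phi)(x)\|\le K(\varepsilon^{-\delta}d^K+\|x\|).
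\]
\end{definition}

Let $\Sym_n$ be the space of real symmetric $n\times n$ matrices. By a \emph{system} we mean a tuple $A=(A_1,\dots,A_d)\in(\Sym_n)^d$. Given $T\in(0,\infty)$, a \emph{solution for $A$} is a function $u\in C^1([0,T]\times\R^d,\R^n)$ with
\begin{equation}\label{eq:pde}
\frac{\partial u}{\partial t}=\sum_{i=1}^d A_i\frac{\partial u}{\partial x_i}.
\end{equation}
We call a solution $L$-Lipschitz if $u(t,\cdot)$ is $L$-Lipschitz for every $t\in[0,T]$. The symbol of the system is $A(\xi)=\sum_i\xi_iA_i$. A point $\xi\in\R^d$ is \emph{regular} if the number of distinct eigenvalues of $A(\xi)$ is maximal. The regular points form an open dense set. Near each of them the distinct eigenvalues $\mu_\alpha(\xi)$ and their spectral projections are analytic functions of $\xi$.

\begin{definition}[Wave front dimension]\label{def:r}
We denote by $r(A)$ the maximum of the rank of $\Hess\mu_\alpha(\xi)$ over all regular $\xi$ and all $\alpha$.
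\end{definition}

The group velocities $-\nabla\mu_\alpha(\xi)$ trace out the wave front emitted by a point source, and $r(A)$ is the dimension of this set. A scalar transport equation has $r(A)=0$. The acoustic system
\begin{equation}\label{eq:acoustic}
\partial_tp=\operatorname{div}w,\qquad \partial_tw=\nabla p,\qquad u=(p,w)\in\R^{1+d},
\end{equation}
has the eigenvalue $\|\xi\|$ and hence $r(A)=d-1$. Our main result says that this one number decides the closure question.

\begin{theorem}[Classification]\label{thm:main}
Let $T,c\in(0,\infty)$, $\kappa\in[1,\infty)$, and let $A_d\in(\Sym_{n_d})^d$, $d\in\N$, satisfy $n_d+\max_i\|A_{d,i}\|\le cd^c$. Then the following statements are equivalent.
\begin{enumerate}[(i)]
\item It holds that $\sup_{d\in\N}r(A_d)<\infty$.
\item There is $q\in\N$ such that for all $d\in\N$ every irreducible factor of $\det(\tau I-A_d(\xi))$ is a polynomial in at most $q$ real linear forms in $(\tau,\xi)$.
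\item For every $C\in(0,\infty)$ and all $Cd^C$-Lipschitz solutions $u_d$ for $A_d$, $d\in\N$, with $(u_d(0,\cdot))_{d\in\N}\in\AS_{\kappa,0}$ it holds for all $t\in[0,T]$ that $(u_d(t,\cdot))_{d\in\N}\in\AS_{\kappa,0}$.
\item For all smooth $1$-Lipschitz solutions $u_d$ for $A_d$, $d\in\N$, with $\sup\|u_d\|\le1$ and $(u_d(0,\cdot))_{d\in\N}\in\AS_{\kappa,0}$ it holds that $(u_d(T,\cdot))_{d\in\N}\in\AS_{\kappa,0}$.
\end{enumerate}
\end{theorem}

The positive part covers more than direct sums of low-dimensional systems. Example~\ref{ex:irreducible} gives systems with $r(A)=2$ and arbitrarily large $d$ whose $d$ matrices are linearly independent and have no common invariant subspace. Under (i), the Lipschitz hypothesis in (iii) follows from polynomial bounds on a fixed number of derivatives of the initial values (cf.\ Remark~\ref{rem:lip}). The negative part has the following quantitative form.

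\begin{theorem}[Curse of dimensionality]\label{thm:lower}
There is an absolute constant $K$ with the following property. For every $T\in(0,\infty)$ and every $A\in(\Sym_n)^d$ with $r=r(A)\ge1$ there is $\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$ there is a smooth solution $u$ for $A$ such that
\begin{enumerate}[(a)]
\item $u$ is $1$-Lipschitz and $\sup\|u\|\le1$,
\item for every $\eta\in(0,1]$ there is an ANN $\Phi$ with $\cP(\Phi)\le K(dn/\eta)^K$ which satisfies $\|u(0,x)-\cR(\Phi)(x)\|\le\eta\max\{1,\|x\|\}$ for all $x\in\R^d$, and
\item every ANN $\Phi$ with $\sup_{\|x\|\le1}\|u(T,x)-\cR(\Phi)(x)\|\le\varepsilon$ satisfies $\cP(\Phi)\ge\varepsilon^{-r/13}$.
\end{enumerate}
For the acoustic system \eqref{eq:acoustic} with $d\ge2$ one can take $\varepsilon_0=(C_Td)^{-K}$, where $C_T$ depends only on $T$.
\end{theorem}

The closure theorem \cite[Theorem~1.3]{BCJW} allows the drift to depend on $x$. Our last result shows how far that theorem extends to matrix coefficients. Here solutions are defined by \eqref{eq:pde} with $A_i$ depending on $x$, and we regard $(\Sym_n)^d$ as a subspace of the Euclidean space $\R^{dn^2}$.

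\begin{theorem}[Variable coefficients]\label{thm:variable}
Let $n\in\N$, $T\in(0,\infty)$, $\kappa\in[1,\infty)$, $\delta\in(0,1/\kappa)$, and let $\cA\subseteq\Sym_n$ be a linear subspace with $I\in\cA$. Then the following statements are equivalent.
\begin{enumerate}[(i)]
\item Any two matrices in $\cA$ commute.
\item For every $c\in(0,\infty)$, all $c$-Lipschitz $A_d\in C^1(\R^d,\cA^d)$ with $\|A_d(0)\|\le cd^c$ and $(A_d)_{d\in\N}\in\AS_{\kappa,\delta}$, and all $c$-Lipschitz solutions $u_d$ for $A_d$ with $(u_d(0,\cdot))_{d\in\N}\in\AS_{\kappa,0}$ it holds that $(u_d(T,\cdot))_{d\in\N}\in\AS_{\kappa,0}$.
\end{enumerate}
\end{theorem}

In particular, closure can fail for two coupled transport equations with variable coefficients.

Theorems~\ref{thm:main}, \ref{thm:lower}, and \ref{thm:variable} are proved in Subsections~\ref{sub:constant} and~\ref{sub:variable}. The negative statements all come from one focusing construction, Proposition~\ref{prop:focus}. The positive part of Theorem~\ref{thm:main} comes from Theorem~\ref{thm:split}, which writes the flow of any system as a signed sum of flows in at most $(r+1)(r+2)/2$ space variables. That theorem does not involve ANNs.

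Let us compare these results with earlier work. Littman \cite{Littman} showed that the wave equation is not well posed in $L^p$ for $p\ne2$. Brenner \cite{Brenner} showed that \eqref{eq:pde} is well posed in such a space only if the $A_i$ commute (cf.\ also Gu\`es and Rauch \cite{GR}). The mechanism behind these theorems, the focusing of waves by a curved eigenvalue, is the one we use in Proposition~\ref{prop:focus}. The threshold is different, however. By the theorem of Motzkin and Taussky \cite{MT}, Brenner's condition means $r(A)=0$, whereas approximation spaces tolerate any bounded $r(A)$. Theorem~\ref{thm:split} extends the Motzkin--Taussky theorem for symmetric matrices from $r=0$ to all $r$. Deriving lower bounds for ANNs from the Vapnik--Chervonenkis (VC) dimension is a standard method (cf.\ Yarotsky \cite{Yarotsky}). The point here is to shatter many points with solutions whose initial values remain cheap at every accuracy. The lower bounds of Grohs et al.\ \cite{GIJK} concern explicit functions and networks of restricted depth. The passage from Monte Carlo sums to ANNs follows \cite{GHJW,GGJKS}. We know of no earlier necessary and sufficient condition for closure of the spaces $\AS_{\kappa,0}$ under a class of PDE flows.

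Our results have three limitations. They concern uniform errors, and we make no claim about $L^2$ errors. The lower bound is a worst-case statement, in which the initial value depends on $\varepsilon$. Finally, the exponent of $1/\varepsilon$ is of order $r$ in our lower bound and of order $r^2$ in our construction, and we do not close this gap.

The paper proceeds as follows. Section~\ref{sec:ann} contains two elementary facts on ANNs. In Section~\ref{sec:structure} we bound the number of variables in a factor of the characteristic polynomial (cf.\ Subsection~\ref{sub:variables}) and then split the flow (cf.\ Subsections~\ref{sub:limits} and~\ref{sub:split}). In Section~\ref{sec:pde} we construct approximating ANNs (cf.\ Subsection~\ref{sub:upper}) and focusing solutions (cf.\ Subsection~\ref{sub:focus}), and we deduce the three theorems above.

\section{Upper and lower bounds for artificial neural networks (ANNs)}\label{sec:ann}

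This section provides an upper bound for the functions which will serve as initial values (cf.\ Subsection~\ref{sub:ridge}) and a lower bound for functions with prescribed signs (cf.\ Subsection~\ref{sub:signs}). Both use standard arguments. We use freely that ANNs can be composed, padded with identities, and placed side by side (cf.\ \cite[Section~2]{BCJW}).

\subsection{ANNs for products of ridge functions}\label{sub:ridge}

\begin{lemma}[Sums of products]\label{lem:ridge}
There is an absolute constant $K$ with the following property. Let $B\ge1$, $\eta\in(0,1]$, let $v\in\R^n$ be a unit vector, and let
\[
f(x)=\operatorname{Re}\sum_{j=1}^J\prod_{l=1}^pF_{jl}(a_{jl}\cdot x),\qquad x\in\R^d,
\]
where $J,p\le B$, $\|a_{jl}\|\le1$, and the $F_{jl}\colon\R\to\CC$ are $B$-Lipschitz and bounded by $1$. Assume $|f|\le1$. Then there is an ANN $\Phi$ with $\cP(\Phi)\le K(dnB/\eta)^K$ and $\|f(x)v-\cR(\Phi)(x)\|\le\eta\max\{1,\|x\|\}$ for all $x\in\R^d$.
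\end{lemma}

\begin{proof}
Let $\theta\in(0,1]$. Piecewise linear interpolation approximates each $F_{jl}$ on $[-2/\eta,2/\eta]$ within $\theta$ with $O(B/(\eta\theta))$ neurons. It also approximates $s\mapsto s^2$ on $[-4,4]$ within $\theta$ with $O(1/\theta)$ neurons. By polarization we obtain the product of two complex numbers of modulus at most $2$ within $O(\theta)$.

Form each product one factor at a time. The exact factors have modulus at most $1$, so each step adds $O(\theta)$ to the error as long as the error is at most $1$. Hence, if $\theta$ is a small absolute multiple of $\eta/B^2$, we obtain $f$ within $\eta$ for $\|x\|\le2/\eta$. Clip the output to $[-1,1]$ and multiply it by $v$. For $\|x\|>2/\eta$ the error is then at most $2\le\eta\|x\|$. The number of neurons, and therefore the number of parameters, is polynomial in $d,n,B,1/\eta$.
\end{proof}

\subsection{Sign patterns of ANNs}\label{sub:signs}

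\begin{lemma}[Hard sign patterns]\label{lem:signs}
There is an absolute constant $M_0$ with the following property. For all $M\ge M_0$, $x_1,\dots,x_M\in\R^d$, $v\in\R^n$ there is $\sigma\in\{-1,1\}^M$ such that every ANN $\Phi$ with $\sigma_j\,v\cdot\cR(\Phi)(x_j)>0$ for all $j$ satisfies $\cP(\Phi)>M^{0.48}$.
\end{lemma}

\begin{proof}
Let $W=\lfloor M^{0.48}\rfloor$. Multiplying the last layer by $v^\top$ does not increase $\cP$, so we may consider scalar outputs. There are at most $2^W$ architectures with input dimension $d$ and at most $W$ parameters, because $l_1+\dots+l_L\le W$. By Bartlett et al.\ \cite{BHLM}, a ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(WL\log(2W))$, and here $L\le W$. By the Sauer--Shelah lemma all these ANNs together produce at most $2^W(M+1)^{O(W^2\log(2W))}$ sign patterns on $M$ points. This is less than $2^M$ for large $M$.
\end{proof}

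\section{Structure of symmetric hyperbolic systems}\label{sec:structure}

In this section we fix $A\in(\Sym_n)^d$ and put
\[
r=r(A),\qquad q=\tfrac12(r+1)(r+2).
\]
We first show that each irreducible factor of the characteristic polynomial depends on at most $q$ linear forms (cf.\ Subsection~\ref{sub:variables}). A factorization of the determinant does not yield a block decomposition of the matrices. We therefore work with the resolvent and remove its poles by subtracting resolvents of compressed systems (cf.\ Subsections~\ref{sub:limits} and~\ref{sub:split}).

\subsection{Characteristic factors}\label{sub:factors}

Write $z=(\tau,\xi)$, $e=(1,0)\in\R^{1+d}$, and $M(z)=\tau I-A(\xi)$. Let $\cK\subseteq\R^{1+d}$ be the open set on which $M$ is positive definite. It contains $e$. If the columns of $U$ are an orthonormal basis of a subspace $E\subseteq\R^n$, we put
\[
M_E(z)=U^\top M(z)U,\qquad R_E(z)=UM_E(z)^{-1}U^\top,
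\]
with $R_{\{0\}}=0$. The rational function $R_E$ does not depend on the choice of the basis.

\begin{definition}[Characteristic factors]
A characteristic factor is an irreducible factor $h\in\CC[z]$ of one of the polynomials $\det M_E$, normalized to be monic in $\tau$. We write $L_h=\{w\in\R^{1+d}\colon\partial_wh=0\}$.
\end{definition}

Such an $h$ is homogeneous and $e\notin L_h$. For real $\xi$ its roots in $\tau$ are real, so it has real coefficients. The least number of real linear forms in which $h$ can be written is $d+1-\dim L_h$.

\begin{lemma}[Real zeros]\label{lem:real}
Let $h$ be a characteristic factor and let $w\in\R^{1+d}$.
\begin{enumerate}[(i)]
\item For $z_0\in\cK$ all zeros of $s\mapsto h(z_0+sw)$ are real.
\item Let $w\notin L_h$ and let $X$ be a set of real zeros of $h$ such that $X+\R w$ has an interior point. Then $h$ divides every polynomial which vanishes on $X$.
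\item If $w\notin L_h$, then (ii) applies to $X=\{z\in\cK+\R w\colon h(z)=0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $M_E(z_0)$ is positive definite and $M_E(w)$ is symmetric, the polynomial $\det(M_E(z_0)+sM_E(w))$ has only real zeros. This gives (i).

For (ii) choose linear coordinates in which $w$ is the last basis vector. Then $h$ has positive degree in the last variable. If $h$ does not divide $f$, Gauss's lemma gives polynomials $a,b$ such that $ah+bf$ is nonzero and independent of the last variable. If $f$ vanished on $X$, this polynomial would vanish on $X+\R w$, which is impossible.

For (iii) note that $s\mapsto h(z_0+sw)$ is nonconstant for all $z_0$ in a nonempty open subset of $\cK$. By (i) this subset lies in $X+\R w$.
\end{proof}

\subsection{The number of variables of a characteristic factor}\label{sub:variables}

The count of second derivatives in the next proof is modelled on Kuiper's bound for the codimension of a tight immersion \cite{Kuiper}. Tightness is replaced by the absence of nonreal critical values. For the general principle that real fibers exclude ramification, cf.\ Kummer and Shamovich \cite{KS}.

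\begin{prop}[Factors depend on few variables]\label{prop:kuiper}
Every irreducible factor $h$ of $\det M$ satisfies $\dim L_h\ge d+1-q$.
\end{prop}

\begin{proof}
Let $\mu(\xi)$ be the largest root of $h(\cdot,\xi)$. It is positively homogeneous of degree one. It is also convex, by G\aa rding's theorem \cite{Garding} on the largest root of a hyperbolic polynomial. We work near a regular point at which $\Hess\mu$ has locally constant rank $\rho\le r$.

Suppose that $\eta\in\R^d$ and that $\eta\cdot\nabla\mu$ equals a constant $b$ on an open set. Differentiating $h(\mu(\xi),\xi)=0$ shows that $\partial_{(b,\eta)}h$ vanishes on the graph of $\mu$ over this set. By Lemma~\ref{lem:real}(ii) with $w=e$ it is divisible by $h$, and so it is zero. Thus $(b,\eta)\in L_h$. It therefore suffices to show that $\nabla\mu$ maps some open set into an affine space of dimension at most $\rho(\rho+3)/2\le q-1$. This is clear if $\rho=0$, so let $\rho\ge1$.

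\emph{Step 1: a direction with cubic contact.}
By the constant rank theorem we have locally $\nabla\mu(\xi)=\gamma(y(\xi))$, where $\xi\mapsto y(\xi)$ is an analytic submersion onto a ball in $\R^\rho$ and $\gamma$ is an analytic immersion into $\R^d$. Let $O(y)$ be the span of the first and second partial derivatives of $\gamma$ at $y$. Then $\dim O(y)\le\rho(\rho+3)/2$, and after passing to a smaller ball this dimension is constant. If the third derivatives of $\gamma$ lie in $O(y)$ at every $y$, then $O(y)$ is constant and we are done.

Assume the contrary. After a translation there is then $\eta\in\R^d$ with
\begin{equation}\label{eq:cubic}
\eta\cdot(\gamma(y)-\gamma(0))=c(y)+O(\|y\|^4),
\end{equation}
where $c$ is a nonzero real cubic form. Fix $\xi_0$ with $y(\xi_0)=0$. We derive a contradiction.

\emph{Step 2: critical values are real.}
Euler's identity gives $\mu(\xi)=\xi\cdot\gamma(y(\xi))$ and $(\Hess\mu(\xi))\xi=0$. Since $\Hess\mu=D\gamma\,Dy$ is symmetric and $Dy$ is surjective,
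\begin{equation}\label{eq:conormal}
D\gamma(y(\xi))^\top\xi=0 .
\end{equation}
Extend $\gamma$ holomorphically to a complex ball $Y$ around $0$ on which $D\gamma$ is injective. Dots and transposes remain complex bilinear. The set
\[
\mathcal N=\{(y,\xi)\in Y\times\CC^d\colon D\gamma(y)^\top\xi=0\}
\]
is a vector bundle over $Y$, hence a connected complex manifold of dimension $d$. By \eqref{eq:conormal} the map $\xi\mapsto(y(\xi),\xi)$ immerses a complex neighborhood of $\xi_0$ into $\mathcal N$, so its image is open. On this image $h(\xi\cdot\gamma(y),\xi)=0$. By the identity theorem this equation holds on all of $\mathcal N$. Consequently, for every $\xi\in\R^d$ all critical values of $Y\ni y\mapsto\xi\cdot\gamma(y)$ are real.

\emph{Step 3: a nonreal critical value.}
Let $G$ be the Hessian of $y\mapsto\xi_0\cdot\gamma(y)$ at $0$. Differentiating \eqref{eq:conormal} at $\xi_0$ gives $G\,Dy+D\gamma^\top=0$. Hence $G$ is invertible and $\Hess\mu(\xi_0)=-D\gamma\,G^{-1}D\gamma^\top$. Since $\mu$ is convex, $G$ is negative definite. After a real linear change of $y$ we have $G=-I$.

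Let $y_*$ maximize $c$ on the unit sphere of $\R^\rho$, and scale $\eta$ so that $c(y_*)=1/3$. Then $\nabla c(y_*)=y_*$. Choose $a\in\R^d$ with $D\gamma(0)^\top a=y_*$, and put
\[
\xi(\theta)=\eta+\theta\xi_0+\theta^2a,\qquad
F_\theta(y)=\theta^{-3}\,\xi(\theta)\cdot(\gamma(\theta y)-\gamma(0)).
\]
By \eqref{eq:cubic} and \eqref{eq:conormal}, $F_\theta(y)$ extends holomorphically to $\theta=0$, with
\[
F_0(y)=c(y)-\tfrac12\,y\cdot y+y_*\cdot y .
\]
Let $s=e^{\ii\pi/3}$. Then $\nabla F_0(sy_*)=(s^2-s+1)y_*=0$. The Hessian at this point is $s\Hess c(y_*)-I$. It is invertible because $\Hess c(y_*)$ is real symmetric and $1/s$ is not real. The critical value is
\[
F_0(sy_*)=\tfrac13s^3-\tfrac12s^2+s=\tfrac16+\tfrac12s\notin\R .
\]
By the implicit function theorem, for small $\theta>0$ the function $F_\theta$ has a critical point near $sy_*$ with a nonreal value. Then $y\mapsto\xi(\theta)\cdot\gamma(y)$ has a nonreal critical value on $Y$, although $\xi(\theta)$ is real. This contradicts Step~2.
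\end{proof}

The number $q$ is optimal. Indeed, let the $A_i$ be a basis of the traceless matrices in $\Sym_{r+1}$. Then $\det M$ is irreducible and depends on all $q$ variables. The gradients of the eigenvalues are the vectors $(v^\top A_iv)_i$ with $\|v\|=1$, and these form a set of dimension $r$.

\subsection{Limits of compressed resolvents}\label{sub:limits}

Let $\cF$ be the set of finite sums of terms $\pm R_E$. A \emph{pole} of $F\in\cF$ is a characteristic factor which divides the reduced denominator of an entry of $F$. For every $F\in\cF$ there is a constant $C_F$ with
\begin{equation}\label{eq:resolvent}
\|F(\tau,\xi)\|\le C_F/|\operatorname{Im}\tau|\qquad(\tau\in\CC\setminus\R,\ \xi\in\R^d).
\end{equation}

For a nonzero polynomial $f$ and $w\in\R^{1+d}$ let $f_w(z)$ be the leading coefficient of $f(z+sw)\in\CC[z][s]$. This is the localization of Atiyah, Bott, and G\aa rding \cite{ABG}. We have $(fg)_w=f_wg_w$. For a characteristic factor $h$, the polynomial $h_w$ is invariant under translations by $L_h+\R w$, and hence so are its factors. Therefore
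\begin{equation}\label{eq:local}
\begin{aligned}
&w\in L_h&&\Longrightarrow\quad h_w=h,\\
&w\notin L_h&&\Longrightarrow\quad\dim L_g>\dim L_h\text{ for every characteristic factor $g$ dividing $h_w$.}
\end{aligned}
\end{equation}

\begin{lemma}[Poles and limits]\label{lem:limits}
Let $F\in\cF$, let $D$ be the product of its distinct poles, and let $w\in\R^{1+d}$.
\begin{enumerate}[(i)]
\item The function $N=DF$ is a polynomial. If $h$ is a pole and $D=hp$, then every real zero $z$ of $h$ with $p(z)\ne0$ satisfies $\|N(z)/p(z)\|\le C_F|\partial_\tau h(z)|$.
\item The limit $(\Lambda_wF)(z)=\lim_{s\to+\infty}F(z+sw)$ exists for $\tau\notin\R$, $\xi\in\R^d$ and defines an element of $\cF$. More precisely, $\Lambda_wR_E=R_{E'}$, where $E'\subseteq E$ is the kernel of the compression of $M(w)$ to $E$.
\item Let $k$ be the degree of $D(z+sw)$ in $s$. Then $N(z+sw)$ has degree at most $k$ in $s$, and $\Lambda_wF=N^*/D_w$, where $N^*$ is its coefficient of $s^k$.
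\item Suppose that all poles $h$ of $F$ satisfy $\dim L_h\ge\ell$. Then all poles $g$ of $\Lambda_wF$ satisfy $\dim L_g\ge\ell$. If $\dim L_g=\ell$, then $g$ is a pole of $F$ and $w\in L_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write an entry of $F$ as $a/(h^jb)$, where $h$ does not divide $ab$. Lemma~\ref{lem:real}(iii) provides a real zero $z$ of $h$ with $a(z)b(z)\ne0$. Applying \eqref{eq:resolvent} at $z+\ii\theta e$ and letting $\theta\downarrow0$ gives $j\le1$. The bound in (i) follows by the same limit from $N/p=hF$.

For (ii) decompose $E=E'\oplus E''$ orthogonally. In block form,
\[
M_E(z+sw)=\begin{pmatrix}M_{E'}(z)&B(z)\\ B(z)^\top&M_{E''}(z)+sM_{E''}(w)\end{pmatrix},
\]
where $M_{E'}(z)$ and $M_{E''}(w)$ are invertible. By the Schur complement formula the inverse tends to $\operatorname{diag}(M_{E'}(z)^{-1},0)$.

Item (iii) follows from the existence of the limit, since a polynomial which vanishes for all $\tau\notin\R$, $\xi\in\R^d$ is zero. Item (iv) follows from (iii) and \eqref{eq:local}.
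\end{proof}

The next lemma is the main step. It says that the residue of $F$ at a pole with the largest number of variables depends on these variables only.

\begin{lemma}[Removal of a pole]\label{lem:remove}
Let $h$ be a pole of $F\in\cF$ with $\dim L_h\le\dim L_g$ for all poles $g$ of $F$, and let $w\in L_h$. Then $h$ is not a pole of $F-\Lambda_wF$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:limits} and argue for one entry at a time, so that $F=N/(hp)$ with scalar $N$. Let $\KK$ be the field of fractions of $\CC[z]/(h)$. Since $p\ne0$ in $\KK$, we can form
\[
f(s)=\frac{N(z+sw)}{p(z+sw)}\in\KK(s).
\]
We claim that $f\in\KK[s]$.

Otherwise write $f=a/b$ with coprime $a,b\in\KK[s]$ and $b$ monic and nonconstant. Let $b_1$ be a monic irreducible factor of $b$. It divides $g(z+sw)$ in $\KK[s]$ for some pole $g\ne h$. In particular $w\in L_h\setminus L_g$. Since $\dim L_g\ge\dim L_h$, there is also a vector $w'\in L_g\setminus L_h$. Put
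\[
X=\{z\in\cK+\R w'\colon h(z)=0\}.
\]
The identity $a\,p(z+sw)=b\,N(z+sw)$, a B\'ezout identity for $a$ and $b$, and the divisibility of $b$ and $g(z+sw)$ by $b_1$ involve finitely many elements of $\KK$. By Lemma~\ref{lem:real}(iii) there is a point $z_1\in X$ at which neither $p$ nor any of their denominators vanishes. Evaluating these relations at $z_1$ shows that the complex rational function
\[
s\mapsto N(z_1+sw)/p(z_1+sw)
\]
has a pole at a zero $s_0$ of $s\mapsto g(z_1+sw)$.

Write $z_1=z_0+s'w'$ with $z_0\in\cK$. Since $w'\in L_g$, we have $g(z_1+sw)=g(z_0+sw)$. So $s_0$ is real by Lemma~\ref{lem:real}(i). On the other hand, since $w\in L_h$, for every real $s$ the point $z_1+sw$ is a real zero of $h$, and $\partial_\tau h(z_1+sw)=\partial_\tau h(z_1)$. By Lemma~\ref{lem:limits}(i) the function is therefore bounded on the real line outside a finite set. This contradiction proves the claim.

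By \eqref{eq:local} and the choice of $h$, the polynomial $p_w$ is not divisible by $h$. Hence $p(z+sw)$ has degree $k$ in $\KK[s]$, while $N(z+sw)$ has degree at most $k$. The polynomial $f$ is thus the constant $N^*/p_w$. Setting $s=0$ shows that $h$ divides $Np_w-N^*p$. Since
\[
F-\Lambda_wF=\frac{Np_w-N^*p}{h\,p\,p_w},
\]
the lemma follows.
\end{proof}

\subsection{Splitting into low-dimensional flows}\label{sub:split}

\begin{theorem}[Splitting of flows]\label{thm:split}
Let $A\in(\Sym_n)^d$, $r=r(A)$, and $q=(r+1)(r+2)/2$. Then there are $J\le(2n)^{2^q}$, signs $\sigma_1,\dots,\sigma_J\in\{-1,1\}$, and real matrices $U_1,\dots,U_J$ with $n$ rows and orthonormal columns such that
\begin{enumerate}[(i)]
\item for every $j$ it holds that $\dim\spn\{I,U_j^\top A_1U_j,\dots,U_j^\top A_dU_j\}\le q$, and
\item for all $t\in\R$, $\xi\in\R^d$ it holds that
\begin{equation}\label{eq:split}
e^{\ii tA(\xi)}=\sum_{j=1}^J\sigma_j\,U_j\,e^{\ii tU_j^\top A(\xi)U_j}\,U_j^\top .
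\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe one round of an iteration. Let $F\in\cF$ and suppose that all its poles satisfy $\dim L_h\ge\ell$. Let $\mathcal L$ be the set of those spaces $L_h$, for poles $h$ of $F$, which have dimension $\ell$. For $L\in\mathcal L$ choose a basis $w_1,\dots,w_\ell$, and put $F_0=F$, $F_i=\Lambda_{w_i}F_{i-1}$, and $F^L=F_\ell$. Then the following holds.
\begin{itemize}
\item By Lemma~\ref{lem:limits}(ii), $F^L$ has no more terms than $F$, and for each of its terms $\pm R_E$ the linear map $M_E$ vanishes on $L$.
\item By Lemma~\ref{lem:limits}(iv), all poles $g$ of each $F_i$ satisfy $\dim L_g\ge\ell$, and the poles of $F^L$ with $\dim L_g=\ell$ satisfy $L_g=L$.
\item No $h$ with $L_h=L$ is a pole of $F_{i-1}-F_i$. If $h$ is a pole of $F_{i-1}$, this is Lemma~\ref{lem:remove}. Otherwise $h$ is not a pole of $F_i$ either, by Lemma~\ref{lem:limits}(iv). Summing over $i$ shows that $h$ is not a pole of $F-F^L$.
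\end{itemize}
Hence all poles of $F'=F-\sum_{L\in\mathcal L}F^L$ satisfy $\dim L_h\ge\ell+1$. If $F$ has $\nu$ terms, then it has at most $n\nu$ poles. So, without any cancellation, $F'$ has $\nu'\le\nu(1+n\nu)$ terms, and $2n\nu'\le(2n\nu)^2$.

By Proposition~\ref{prop:kuiper} we may start with $F=M^{-1}$ and $\ell=\max\{0,d+1-q\}$. Every characteristic factor has $\dim L_h\le d$, so after at most $q$ rounds the remainder has no poles. It is then a polynomial, and it vanishes by \eqref{eq:resolvent}. Collecting the subtracted terms gives
\begin{equation}\label{eq:splitres}
M^{-1}=\sum_{j=1}^J\sigma_jR_{E_j},\qquad J\le(2n)^{2^q}.
\end{equation}
Each $M_{E_j}$ vanishes on a subspace of $\R^{1+d}$ of codimension at most $q$. This is (i). To obtain (ii), multiply \eqref{eq:splitres} by $e^{\ii t\tau}/(2\pi\ii)$ and integrate in $\tau$ over a large circle.
\end{proof}

\begin{remark}\label{rem:MT}
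If $r=0$, the compressed matrices are scalar. Then \eqref{eq:splitres} reads $M(\tau,\xi)^{-1}=\sum_aC_a/(\tau-a\cdot\xi)$ with finitely many distinct $a\in\R^d$ and constant $C_a\ne0$. For generic $\xi$ the $C_a$ are the spectral projections of $A(\xi)$. So $A(\xi)=\sum_a(a\cdot\xi)C_a$, and the $A_i$ commute. This recovers the theorem of Motzkin and Taussky \cite{MT} for real symmetric matrices.
\end{remark}

\begin{example}[Indecomposable systems with $r=2$]\label{ex:irreducible}
Let $p$ be even, and let $\Omega\in\R^{p\times p}$ be orthogonal and antisymmetric with all off-diagonal entries nonzero. A generic orthogonal conjugate of the standard complex structure has this property. Let $n=2p$, $d=p+2$, $v_j=(e_j,\Omega e_j)\in\R^{2p}$, and
\[
A(a,b,\xi_1,\dots,\xi_p)=\begin{pmatrix}aI&bI\\ bI&-aI\end{pmatrix}+\sum_{j=1}^p\xi_jv_jv_j^\top .
\]
The first summand $\Gamma$ satisfies $\Gamma^2=(a^2+b^2)I$ and $v_j^\top\Gamma v_l=0$, and we have $v_j^\top v_l=2\delta_{jl}$. The matrix determinant lemma therefore gives
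\[
\det M=\prod_{j=1}^p(\tau^2-2\xi_j\tau-a^2-b^2).
\]
The eigenvalues are $\xi_j\pm(\xi_j^2+a^2+b^2)^{1/2}$. So $r(A)=2$, and the $d$ coefficient matrices are linearly independent.

An orthogonal projection which commutes with all $\Gamma$ has the form $\operatorname{diag}(C,C)$. If it also commutes with each $v_jv_j^\top$, then $C$ is diagonal and commutes with $\Omega$, so $C$ is scalar. Thus there is no nontrivial common invariant subspace, and the signed sum in \eqref{eq:split} cannot be replaced by a direct sum.
\end{example}

\section{Application to first order systems of partial differential equations (PDEs)}\label{sec:pde}

We now return to approximation spaces. In Subsection~\ref{sub:upper} we combine Theorem~\ref{thm:split} with Monte Carlo sampling to construct ANNs. In Subsection~\ref{sub:focus} we construct solutions which no small ANN approximates. Subsections~\ref{sub:constant} and~\ref{sub:variable} contain the proofs of the theorems stated in the introduction.

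\subsection{ANN approximations for bounded wave front dimension}\label{sub:upper}

Let $A\in(\Sym_n)^d$, let $q$ be as in Theorem~\ref{thm:split}, and let $\varrho=1+T\max_{\|\xi\|=1}\|A(\xi)\|$. For $t\in[0,T]$ let $\mathcal E_t$ be the matrix distribution with Fourier transform $e^{\ii tA(\xi)}$. We use three standard facts (cf., e.g., \cite[Chapter~2]{Rauch}): convolution with $\mathcal E_t$ is unitary on $L^2$, the support of $\mathcal E_t$ lies in the ball of radius $\varrho-1$, and every solution satisfies $u(t,\cdot)=\mathcal E_t*u(0,\cdot)$. For $\theta\in(0,1]$ let $\psi_\theta$ be the uniform probability density on the ball of radius $\theta$ in $\R^d$.

\begin{lemma}[The mollified flow has polynomial mass]\label{lem:kernel}
For $t\in[0,T]$ and $\theta\in(0,1]$ the matrix function $k=\mathcal E_t*\psi_\theta$ is supported in the ball of radius $\varrho$, satisfies $\int k=I$, and has entries with
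\[
\|k_{ab}\|_{L^1(\R^d)}\le V(\theta):=(2n)^{2^q}d^{\,q}(\varrho/\theta)^{q/2}.
\]
\end{lemma}

\begin{proof}
Only the last assertion needs a proof. Consider one term of \eqref{eq:split}. After a rotation of $\R^d$ its symbol depends only on $\xi'\in\R^p$ for some $p\le\min\{q,d\}$. Write $x=(x',x'')$ accordingly, and let $\omega_p$ be the volume of the unit ball in $\R^p$. The compressed flow acts in $x'$ only. It is unitary on $L^2(\R^p)$, and its speed of propagation is at most $\max_{\|\xi\|=1}\|A(\xi)\|$.

For fixed $x''$, the contribution of this term to $k_{ab}(\cdot,x'')$ is therefore supported in the ball of radius $\varrho$. Its $L^2$ norm is at most $\|\psi_\theta(\cdot,x'')\|_{L^2}\le(\omega_p\theta^p)^{1/2}/(\omega_d\theta^d)$, and it vanishes for $\|x''\|>\theta$. By the Cauchy--Schwarz inequality its norm in $L^1(\R^d)$ is at most
\[
\omega_{d-p}\theta^{d-p}\,(\omega_p\varrho^p)^{1/2}\,\frac{(\omega_p\theta^p)^{1/2}}{\omega_d\theta^d}
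=\frac{\omega_p\omega_{d-p}}{\omega_d}\Big(\frac\varrho\theta\Big)^{p/2}.
\]
The unit ball contains the set $\{\|x'\|+\|x''\|\le1\}$, which has volume $\omega_p\omega_{d-p}/\binom dp$. So the first factor on the right is at most $d^{\,p}$. It remains to sum over the terms of \eqref{eq:split}.
\end{proof}

\begin{prop}[Closure for bounded wave front dimension]\label{prop:upper}
In the setting of Theorem~\ref{thm:main}, statement (i) implies statement (iii).
\end{prop}

\begin{proof}
Fix $t\in[0,T]$, $d\in\N$, and $\varepsilon\in(0,1]$, and omit the index $d$. We call a quantity polynomial if it is at most $K(d/\varepsilon)^K$ with $K$ independent of $d$ and $\varepsilon$. Let $g=u(0,\cdot)$, $L=\max\{1,Cd^C\}$, and $\theta=\varepsilon/L$. Let $k$ and $V=V(\theta)$ be as in Lemma~\ref{lem:kernel}. Since $q$ is bounded, $n$, $L$, $\varrho$, and $V$ are polynomial.

We have $k*g=\psi_\theta*u(t,\cdot)$, so $k*g$ differs from $u(t,\cdot)$ by at most $\varepsilon$. Moreover,
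\[
(k*g)_a=g_a+\sum_{b=1}^nG_{ab},\qquad G_{ab}(x)=\int k_{ab}(y)\big(g_b(x-y)-g_b(x)\big)\,dy .
\]
For each $(a,b)$ with $k_{ab}\ne0$ let $Y_1,\dots,Y_N$ be independent with density $|k_{ab}|/\|k_{ab}\|_{L^1}$, and put
\[
\widehat G_{ab}(x)=\frac{\|k_{ab}\|_{L^1}}N\sum_{j=1}^N\operatorname{sgn}(k_{ab}(Y_j))\big(g_b(x-Y_j)-g_b(x)\big).
\]
Both $G_{ab}$ and $\widehat G_{ab}$ are bounded by $VL\varrho$ and are $2VL$-Lipschitz.

Let $\eta=\varepsilon/n^2$ and $R=2VL\varrho/\eta$. For $\|x\|\ge R$ the two functions differ by at most $\eta\|x\|$. The ball of radius $R$ has an $\eta/(8VL)$-net with at most $(1+16VLR/\eta)^d$ points. At each of them Hoeffding's inequality gives
\[
\mathbb P\big(|G_{ab}(x)-\widehat G_{ab}(x)|>\eta/2\big)\le2\exp\big(-N\eta^2/(8V^2L^2\varrho^2)\big).
\]
Hence for a polynomial $N$ there is a sample with $|G_{ab}(x)-\widehat G_{ab}(x)|\le\eta\max\{1,\|x\|\}$ for all $x\in\R^d$. Summing over $(a,b)$ we obtain $N'\le1+n^2N$ points $y_j$ with $\|y_j\|\le\varrho$ and matrices $W_j$ with $\sum_j\|W_j\|\le1+2n^2V$ such that
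\[
\Big\|u(t,x)-\sum_{j=1}^{N'}W_j\,g(x-y_j)\Big\|\le2\varepsilon(1+\|x\|^\kappa)\qquad(x\in\R^d).
\]

Note that $1+\|x-y_j\|^\kappa\le(1+(2\varrho)^\kappa)(1+\|x\|^\kappa)$. Replace $g$ by an ANN $\Phi$ from Definition~\ref{def:as} with accuracy $\varepsilon(1+2n^2V)^{-1}(1+(2\varrho)^\kappa)^{-1}$. Then $\cP(\Phi)$ is polynomial, and the total error is at most $3\varepsilon(1+\|x\|^\kappa)$. The sum is realized by $N'$ copies of $\Phi$ placed side by side, with the shifts absorbed in the first layer and the $W_j$ in the last. This ANN has at most $(N')^2\cP(\Phi)$ parameters.
\end{proof}

\begin{remark}[The Lipschitz hypothesis]\label{rem:lip}
Let $s>q/2$ be an integer, and let $g=u(0,\cdot)\in C^{s+1}$ have derivatives of orders $1$ and $s+1$ which are bounded by $L$ as multilinear maps. Then $u$ is $C_sn^2V(1)L$-Lipschitz, where $C_s$ depends only on $s$.

To see this, let $\Psi_\theta$ be the convolution operator $\mathrm{id}-(\mathrm{id}-\psi_\theta*)^s$, and let $f=g(\cdot+y)-g$. In the supremum norm we have $\|f\|\le L\|y\|$ and $\|f-\Psi_\theta f\|\le\theta^sL\|y\|$. By Lemma~\ref{lem:kernel} the operator $\mathcal E_t*\Psi_\theta$ has norm at most $2^sn^2V(\theta)$. Now sum the telescoping series
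\[
\mathcal E_t*f=\mathcal E_t*\Psi_1^2f+\sum_{\theta=1/2,\,1/4,\,\dots}\mathcal E_t*(\Psi_\theta+\Psi_{2\theta})(\Psi_\theta-\Psi_{2\theta})f,
\]
whose terms decay like $\theta^{s-q/2}$.
\end{remark}

\subsection{Focusing solutions}\label{sub:focus}

We superpose $m^r$ essentially disjoint beams which come to a focus at time $T$ with arbitrary signs. At time $0$ the beams are so weak that an ANN needs to resolve them only at accuracies at which it can afford all $m^r$ of them. The hypotheses below cover constant and variable coefficients at once.

\begin{prop}[Focusing]\label{prop:focus}
There is an absolute constant $K$ with the following property. Let $d,n,r\in\N$, $T>0$, $H\ge\max\{2,r\}$, and let $A_1,\dots,A_d\colon\R^d\to\Sym_n$. Let $S\in\R^{d\times r}$ satisfy $S^\top S=I$, let $\xi_0\in\R^d$ satisfy $\|\xi_0\|\le H$, let $v\in\R^n$ be a unit vector, and let $Z=\{\zeta\in\CC^r\colon\|\zeta\|<1/H\}$. Let $\alpha$ range over a set of at most $H$ indices which contains $1$. Let $\varphi_\alpha\colon[0,T]\times\R^d\times Z\to\CC$ and $\Pi_\alpha\colon Z\to\CC^{n\times n}$ be smooth and holomorphic in $\zeta$. Assume that
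\begin{enumerate}[(i)]
\item $\varphi_\alpha$ is real for real $\zeta$, and $|\varphi_\alpha|$, $\|\nabla_x\varphi_\alpha\|$, $\|\Pi_\alpha\|$ are bounded by $H$,
\item $\varphi_\alpha(0,\cdot,\cdot)=0$, $\sum_\alpha\Pi_\alpha=I$, and $\Pi_\alpha(0)v=0$ for $\alpha\ne1$,
\item for all $\lambda>0$ and all real $\zeta\in Z$ the columns of
$e^{\ii\lambda(\xi_0+S\zeta)\cdot x}\sum_\alpha e^{\ii\lambda\varphi_\alpha(t,x,\zeta)}\Pi_\alpha(\zeta)$
satisfy \eqref{eq:pde}, and
\item $\varphi(\zeta):=\varphi_1(T,Sy,\zeta)$ does not depend on $y\in\R^r$, and $\Hess\varphi(0)=\operatorname{diag}(a_1,\dots,a_r)$ with $|a_l|\ge1/H$.
\end{enumerate}
Then for every $\varepsilon\in(0,H^{-K}]$ there is a smooth solution $u$ for $A$ with the properties (a), (b), and (c) of Theorem~\ref{thm:lower}.
\end{prop}

\begin{proof}
In this proof $C$ denotes numbers which are bounded by an absolute power of $H$ and which may change from line to line. Put $m=\lfloor(3\varepsilon)^{-1/6}\rfloor$ and $\lambda=m^5$. By choosing $K$ large we may assume $m\ge C$ whenever we need it. By Cauchy's estimates the $\zeta$-derivatives of $\varphi_\alpha$ and $\Pi_\alpha$ of order at most three are bounded by $C$ on $\frac12Z$.

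\emph{Step 1: the beams.}
Let $\chi$ be the convolution of $4r$ copies of a fixed smooth probability density on $[-1,1]$, each rescaled to $[-\frac1{4r},\frac1{4r}]$. Then $\chi$ is supported in $[-1,1]$, and $\|\chi^{(j)}\|_{L^1}\le C^j$ for $j\le4r$. Let $\widetilde\varphi$ be the second order Taylor polynomial of $\varphi$ at $0$, and let $Y=(m\sqrt r)^{-1}\{1,\dots,m\}^r$. For $y\in Y$ put $u_y=\sum_\alpha u_{y,\alpha}$, where
\[
u_{y,\alpha}(t,x)=\int_{\R^r}e^{\ii\lambda\Theta_{y,\alpha}(t,x,\zeta/m^2)}\,\Pi_\alpha(\zeta/m^2)v\,\prod_{l=1}^r\chi(\zeta_l)\,d\zeta
\]
and
\[
\Theta_{y,\alpha}(t,x,\zeta)=(\xi_0+S\zeta)\cdot(x-Sy)+\varphi_\alpha(t,x,\zeta)-\widetilde\varphi(\zeta).
\]
By (iii), for every $\sigma\in\{-1,1\}^Y$ the function $u^\sigma=m^{-6}\operatorname{Re}\sum_y\sigma_yu_y$ is a smooth solution.

\emph{Step 2: localization.}
Fix $(t,x)$ and $\alpha$, and put $c_\alpha=S^\top x+\nabla_\zeta(\varphi_\alpha-\widetilde\varphi)(t,x,0)\in\R^r$. The phase $\lambda\Theta_{y,\alpha}(t,x,\zeta/m^2)$ is the sum of a real constant, of $m^3\zeta\cdot(c_\alpha-y)$, and of a second order remainder $\vartheta(\zeta)$. This remainder is real for real $\zeta$. On the polydisc of radius $2$ it is holomorphic and satisfies $\|\nabla\vartheta\|\le C\lambda m^{-4}=Cm$.

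It follows that $e^{\ii\vartheta(\zeta)}\Pi_\alpha(\zeta/m^2)v$ is bounded by $C$ within complex distance $1/(Cm)$ of $[-1,1]^r$. By Cauchy's estimates its $j$-th derivative in any one coordinate is at most $C(Cm)^j$ on this cube for $j\le4r$. Here the factor $j!\le(4r)^j$ has been absorbed.

Call $y$ \emph{far} for $(t,x,\alpha)$ if some coordinate of $c_\alpha-y$ has modulus at least $1/(2m\sqrt r)$. At most one $y\in Y$ is not far. If $y$ is far, then $4r$ integrations by parts in that coordinate bound $\|u_{y,\alpha}(t,x)\|$ by $(Cm\cdot2m\sqrt r/m^3)^{4r}\le(C/m)^{4r}$. A directional derivative in $x$ multiplies the integrand by $\lambda$ times a holomorphic function bounded by $C$, so the same argument applies to it. Thus
\begin{equation}\label{eq:beam}
\|u_{y,\alpha}(t,x)\|+\lambda^{-1}\|D_xu_{y,\alpha}(t,x)\|\le
\begin{cases}m^{-2r}&\text{if $y$ is far,}\\ C&\text{in any case.}\end{cases}
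\end{equation}
Summing over $y$ and $\alpha$ gives $\|u^\sigma\|\le Cm^{-6}\le1$ and $\|D_xu^\sigma\|\le C/m\le1$. This is (a).

\emph{Step 3: the initial value.}
By (ii) and (iv),
\begin{equation}\label{eq:product}
u_y(0,x)=v\,e^{\ii\lambda(\xi_0\cdot(x-Sy)-\varphi(0))}\prod_{l=1}^rF_l\big((S^\top x)_l-y_l-\partial_l\varphi(0)\big),
\end{equation}
where
\[
F_l(s)=\int_\R e^{\ii m^3s\zeta-\ii ma_l\zeta^2/2}\chi(\zeta)\,d\zeta .
\]
The function $F_l$ is $m^3$-Lipschitz. Van der Corput's lemma \cite[Chapter~VIII, \S1.2]{Stein} gives $|F_l|\le C(m|a_l|)^{-1/2}\|\chi'\|_{L^1}\le m^{-1/3}$. At $t=0$ the point $c_\alpha$ does not depend on $\alpha$. Hence \eqref{eq:beam} and \eqref{eq:product} yield
\[
\|u^\sigma(0,x)\|\le m^{-6}\big(m^{-r/3}+Hm^{-r}\big)\le m^{-5-r/3}.
\]
If $\eta\ge m^{-5-r/3}$, the zero function therefore satisfies the error bound in (b). Otherwise $m^r$, $r+1$, and $m^6$ are all at most $\eta^{-3}$. By \eqref{eq:product} and $\lambda H\le m^6$, Lemma~\ref{lem:ridge} then applies with $B=\eta^{-3}$. This proves (b) for every $\sigma$, with an absolute constant.

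\emph{Step 4: the terminal value.}
Let $y'\in Y$ and evaluate at $(t,x)=(T,Sy')$. The terms with far $y$ contribute at most $Hm^{-r}$ in total to $\sum_y\sigma_yu_y$. Each of the remaining terms with $\alpha\ne1$ is at most $Cm^{-2}$, because $\Pi_\alpha(0)v=0$. For $\alpha=1$ we have $c_1=y'$, so only $y=y'$ remains. Its phase is $\lambda(\varphi-\widetilde\varphi)(\zeta/m^2)$, which has modulus at most $C\lambda m^{-6}=C/m$, and $\Pi_1(0)v=v$. Hence
\[
\Big\|\sum_{y\in Y}\sigma_yu_y(T,Sy')-\sigma_{y'}v\Big\|\le\frac Cm\le\frac12,
\qquad\text{so that}\qquad
\sigma_{y'}\,v\cdot u^\sigma(T,Sy')\ge\tfrac12m^{-6}>\varepsilon .
\]
The $m^r$ points $Sy'$ lie in the unit ball. Choose $\sigma$ for these points by Lemma~\ref{lem:signs}. Then every ANN as in (c) has more than $m^{0.48r}$ parameters. Since $1/\varepsilon\le3(m+1)^6\le m^{6.2}$, this number is at least $\varepsilon^{-r/13}$. So $u=u^\sigma$ has all three properties.
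\end{proof}

\subsection{Flows with constant coefficients in approximation spaces}\label{sub:constant}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a regular $\xi_0$ and an eigenvalue $\mu_1$ such that $\Hess\mu_1(\xi_0)$ has rank $r$. Let the columns of $S$ be orthonormal eigenvectors of this Hessian for its nonzero eigenvalues, and let $v$ be a unit eigenvector of $A(\xi_0)$ for $\mu_1(\xi_0)$. Put $\varphi_\alpha(t,x,\zeta)=t\mu_\alpha(\xi_0+S\zeta)$, and let $\Pi_\alpha(\zeta)$ be the corresponding spectral projection of $A(\xi_0+S\zeta)$. These functions extend holomorphically to a neighborhood of $\zeta=0$. The hypotheses of Proposition~\ref{prop:focus} hold for all large $H$, and we take $\varepsilon_0=H^{-K}$.

For \eqref{eq:acoustic} take $\xi_0=e_d$ and $S=(e_1,\dots,e_{d-1})$. The eigenvalues are $0$ and $\pm\mu$ with $\mu=(1+\zeta\cdot\zeta)^{1/2}$. With $B=A(\xi_0+S\zeta)/\mu$, the projections are $I-B^2$ and $\frac12(B^2\pm B)$. For complex $\|\zeta\|<1/2$ all these functions are holomorphic and bounded by an absolute constant. Moreover, $\Hess\varphi(0)=TI$. So $H=C_Td$ is admissible.
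\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:kuiper} shows that (i) implies (ii). Conversely, near a regular point each eigenvalue $\mu$ is a simple root of an irreducible factor $h$. For $(b,\eta)\in L_h$, differentiating $h(\mu(\xi),\xi)=0$ gives $\partial_\eta\mu=b$, so $\eta\in\ker\Hess\mu$. Since $e\notin L_h$, the rank of $\Hess\mu$ is at most $d-\dim L_h$. Under (ii) this is at most $q-1$. Thus (i) and (ii) are equivalent.

Proposition~\ref{prop:upper} shows that (i) implies (iii), and (iv) is a special case of (iii). It remains to deduce (i) from (iv).

If $r(A_d)=0$, put $u_d=0$. Otherwise let $u_d$ be the solution from Theorem~\ref{thm:lower} for some admissible $\varepsilon_d\le1/(2d)$. The constant in (b) is absolute and $n_d\le cd^c$, so $(u_d(0,\cdot))_{d\in\N}\in\AS_{\kappa,0}$. By (iv) we have $(u_d(T,\cdot))_{d\in\N}\in\AS_{\kappa,0}$, say with constant $K'$. The accuracy $\varepsilon_d/2$ in Definition~\ref{def:as} gives an error of at most $\varepsilon_d$ on the unit ball. For every $d$ with $r(A_d)\ge1$, property (c) therefore yields
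\begin{equation}\label{eq:compare}
\varepsilon_d^{-r(A_d)/13}\le K'(2d/\varepsilon_d)^{K'}\le K'\varepsilon_d^{-2K'}.
\end{equation}
Since $\varepsilon_d\le1/2$, we conclude that $r(A_d)\le13(2K'+\log_2K')$.
\end{proof}

\subsection{Flows with variable coefficients in approximation spaces}\label{sub:variable}

With variable coefficients, one coordinate can serve as a clock. A single noncommuting pair of matrices can then focus a wave in many coordinate planes, one after the other.

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
Assume (i), and let $o_1,\dots,o_n$ be an orthonormal basis of common eigenvectors of $\cA$. Then $o_a\cdot u_d$ solves the scalar transport equation with drift $f_d=(o_a^\top A_{d,i}o_a)_{i=1}^d$. This drift is the image of $A_d$ under a linear map of norm at most one. So it is $C^1$ and $c$-Lipschitz, $\|f_d(0)\|\le cd^c$, and $(f_d)_{d\in\N}\in\AS_{\kappa,\delta}$. The initial values $o_a\cdot u_d(0,\cdot)$ are $c$-Lipschitz and form an element of $\AS_{\kappa,0}$. These are the hypotheses of \cite[Theorem~1.3]{BCJW}, whose conclusion is $(o_a\cdot u_d(T,\cdot))_{d\in\N}\in\AS_{\kappa,0}$. Recombining the $n$ components gives (ii).

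Now suppose that $P,Q\in\cA$ do not commute. By Remark~\ref{rem:MT} the system $(P,Q)$ has positive wave front dimension. By homogeneity there is a regular point $(1,s_0)$ at which an eigenvalue of $P+sQ$ has a nonzero second derivative in $s$. Replacing $P$ by $P+s_0Q$, we may assume $s_0=0$. Near $s=0$ write the spectral decomposition as
\[
P+sQ=\sum_a\nu_a(s)\pi_a(s),\qquad\nu_1''(0)\ne0 .
\]

For $d\le2$ put $A_d=0$ and $u_d=0$. For $d\ge3$ let $r=\lfloor(d-1)/2\rfloor$. Choose smooth functions $b_1,\dots,b_r\ge0$ with the same integral $\beta>0$, supported in disjoint subintervals of $(T/3,2T/3)$ which are ordered from left to right. Put
\[
A_{d,1}=I,\qquad A_{d,2j}(x)=b_j(x_1)P,\qquad A_{d,2j+1}(x)=b_j(x_1)Q\qquad(1\le j\le r),
\]
and let a remaining coefficient, if there is one, be zero. Take the $b_j$ so small that $A_d$ is $1$-Lipschitz. The function $A_d$ depends only on $x_1$, equals a constant of norm $\sqrt n$ for $x_1\notin(T/3,2T/3)$, and is bounded by $\sqrt n+T$. Piecewise linear interpolation in $x_1$ shows that $(A_d)_{d\in\N}\in\AS_{\kappa,\delta}$.

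Let $\xi_0=\sum_je_{2j}$, $S\zeta=\sum_j\zeta_je_{2j+1}$, and $\beta_j(t,x)=\int_{x_1}^{x_1+t}b_j(s)\,ds$. Then $(\partial_t-\partial_{x_1})\beta_j=b_j(x_1)$. Moreover, where $b_j(x_1)\ne0$ we have $\beta_l=0$ for all $l<j$. Hence the columns of
\[
e^{\ii\lambda(\xi_0+S\zeta)\cdot x}\;e^{\ii\lambda\beta_1(P+\zeta_1Q)}\cdots e^{\ii\lambda\beta_r(P+\zeta_rQ)}
\]
satisfy \eqref{eq:pde}. This matrix has the form required in Proposition~\ref{prop:focus}(iii), with $\alpha=(\alpha_1,\dots,\alpha_r)$ and
\[
\varphi_\alpha(t,x,\zeta)=\sum_{j=1}^r\beta_j(t,x)\nu_{\alpha_j}(\zeta_j),\qquad
\Pi_\alpha(\zeta)=\pi_{\alpha_1}(\zeta_1)\cdots\pi_{\alpha_r}(\zeta_r).
\]
Let $(1,\dots,1)$ play the role of the index $1$, and let $v$ be a unit vector in the range of $\pi_1(0)$. Then $\Pi_\alpha(0)v=0$ for every other index. On the range of $S$ we have $x_1=0$. So $\varphi(\zeta)=\beta\sum_j\nu_1(\zeta_j)$ and $\Hess\varphi(0)=\beta\nu_1''(0)I$. Thus Proposition~\ref{prop:focus} applies for all large $H$.

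Let $u_d$ be the resulting solution for some admissible $\varepsilon_d\le1/(2d)$. The hypotheses in (ii) then hold with $c=\sqrt n$. If $(u_d(T,\cdot))_{d\in\N}$ belonged to $\AS_{\kappa,0}$, the argument in \eqref{eq:compare} would bound $\lfloor(d-1)/2\rfloor$ uniformly in $d$. Hence (ii) fails.
\end{proof}

\end{document}
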